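\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{corr}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\re}{\mathrm{Re}}

\title{The Optimal Noise Floor for a Tone with Gaussian Frequency Wander}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The cross-correlation periodogram has a noise floor that decays with the number of windows, but it preserves a tone only while successive windows keep a suitable phase relation. We determine how far any method can lower the floor when frequency noise destroys that relation. The signal is a tone of constant amplitude in complex white Gaussian noise. Its frequency carries Gaussian noise with a known spectrum whose log-log slope lies between $-4$ and $0$. For every such spectrum we give an explicit formula, correct up to absolute constants, for the weakest detectable power. It holds whenever $M\ge1$, where $M$ is the record length in coherence times divided by a logarithmic measure of the search band.
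For the spectrum $\nu^{-\alpha}$, the floor is of order $M^{-1/2}$ for $0\le\alpha<1$, $M^{-1/2}(\log M)^{1/4}$ for $\alpha=1$, $M^{-(3-\alpha)/4}$ for $1<\alpha<3$, and $(\log M)^{-1/4}$ for $\alpha=3$. For $3<\alpha\le4$ it does not decay.
With a known carrier, a tuned cross-correlation periodogram attains the optimal order for $\alpha<3$. At $\alpha=3$ the optimal order is attained by iterating the cross-correlation. Under the deflection criterion, a polynomial statistic needs degree of order $\log\log M$ to do the same.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}
In \cite{Magsino} Magsino analyzed the cross-correlation periodogram (CCP), a modification of Bartlett's method \cite{Bartlett} that goes back to Nelson \cite{Nelson}. It multiplies the Fourier transforms of adjacent windows, and on white Gaussian noise its size decays like the inverse square root of the number of windows. A tone of any strength therefore emerges eventually if the windows are aligned with it. He also showed that a phase shift between windows can erase the tone, and that a constant shift can be undone.

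For a physical source the shift is not constant, because the frequency wanders. The standard description of this wander is a sum of power laws $\nu^{-\alpha}$ in the spectrum of the frequency \cite{Barnes,Riley}. The exponents $\alpha=0,1,2,3,4$ are called white, flicker, random walk, flicker walk and random run frequency noise. This raises two questions. Does the noise floor still decay with averaging? If it does, how fast can it be made to decay?

Many detectors for wandering tones have been proposed. They include hidden Markov trackers \cite{Streit,Suvorova} and chains of chirplets \cite{CMP,CCH}. In searches for continuous gravitational waves, trackers compete with cross-correlation methods \cite{Dhurandhar}, and their sensitivities under wander have been compared by simulation \cite{Carlin}. Steep spectra are of interest there. A torque with a $1/\nu$ spectrum gives $\alpha=3$, and flicker noise in an accretion disk is a candidate source of spin wander \cite{Melatos}.

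The closest theory concerns a path of elevated means in an array of independent noise variables. Arias-Castro, Cand\`es, Helgason and Zeitouni \cite{ACHZ} found the threshold $m^{-1/4}$ for a simple random walk path of length $m$, and logarithmic bounds for a worst-case path. Tracking such a walk has since been studied as a planted directed polymer \cite{Kim,Gerbino,McCulloch}. These models have no phase, and their random walks have independent increments. For a tone one must allow detectors that exploit phase coherence, and the frequency may have long memory. We know of no earlier matching bounds for general frequency noise spectra.

Our main result, Theorem \ref{main}, gives such bounds for a constant-amplitude tone in white Gaussian noise. It covers every Gaussian frequency noise whose spectrum is known and has local exponent between $0$ and $4$. In particular it covers all mixtures of the five standard types. Let $\Omega_R(\tau)$ be the typical change of frequency over a lag $\tau$, counting only fluctuations on time scales between one coherence time and $R$. Up to absolute constants, the weakest detectable signal-to-noise ratio is
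\[
\Bigg(\max_{R\le M}\ \sum_{\tau\le R}\frac{\tau}{\Omega_R(\tau)}\Bigg)^{-1/2},
\]
where $R$ and $\tau$ run over powers of two and $M\ge1$ is an effective number of windows. This yields a necessary and sufficient condition for a decaying floor. For power laws the condition is $\alpha\le3$. Beyond that point there is an SNR wall. Unlike the walls of Tandra and Sahai \cite{Tandra}, it occurs although the law of the additive noise is known exactly.

Theorem \ref{poly} locates the CCP within this picture when the carrier is known. With a suitable window length the CCP attains the optimal order for $\alpha<3$. At $\alpha=3$, no quadratic statistic has a decaying floor in the sense of deflection, while the true floor is $(\log M)^{-1/4}$. To attain it we cross-correlate the periodogram with itself over many scales, cross-correlate the result again, and continue.

Several ingredients are borrowed. Bounding a likelihood ratio through the overlap of two independent signals is the method of \cite{ACHZ}, and its restriction to low-degree polynomials is surveyed in \cite{KWB}. Multilinear statistics of high degree, followed by coarse graining, were used for marginal pinning and polymer models by Giacomin, Lacoin and Toninelli \cite{GLT} and by Berger and Lacoin \cite{BL}. The search over piecewise linear tracks follows \cite{CMP,CCH}. Our additions are a recursive statistic whose analysis needs no Markov property, and a two-scale form of Berman's local nondeterminism \cite{Berman} that controls the oscillatory overlap of two tones.

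Section \ref{setup} describes the model and the statistic. Section \ref{analysis} states and proves the main theorem. Section \ref{results} evaluates the formula for power laws and makes the comparison with the CCP. Section \ref{discussion} lists the remaining questions.

\section{Setup and Preliminaries}\label{setup}
\subsection{Model and Notation}\label{model}
We observe
\begin{equation}\label{obs}
dy(t)=\sqrt\rho\,e^{i\phi(t)}\,dt+dw(t),\qquad
\phi(t)=\phi_0+\int_0^t\big(p(s)+\omega(s)\big)\,ds,\qquad 0\le t\le T.
\end{equation}
Here $w$ is a circular complex Brownian motion with $\E|w(t)|^2=t$. The initial phase $\phi_0$ is unknown. So is the affine function $p$, which represents the carrier and its linear drift and satisfies $|p|\le W$ on $[0,T]$. The case $W=0$ is that of a known carrier.

The frequency noise $\omega$ is a centered stationary Gaussian process, possibly generalized, and is independent of $w$. With $\hat\chi(\nu)=\int\chi(t)e^{-i\nu t}dt$, such a process has spectrum $S$ if $\Var\int\chi\omega=\frac1{2\pi}\int S|\hat\chi|^2d\nu$. Spectra are even. We call a positive $S$ \emph{admissible} if, on $(0,\infty)$,
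\begin{equation}\label{adm}
S(\nu)\text{ is nonincreasing},\qquad \nu^4S(\nu)\text{ is nondecreasing},\qquad S(1)=1.
\end{equation}
The last condition only fixes the unit of time. In physical units that unit is the unique $\tau_c$ with $\tau_cS(1/\tau_c)=1$, which we call the coherence time. Thus $\rho$ is the signal-to-noise ratio in one coherence time.

Power laws diverge at $\nu=0$, and we cut them off at the inverse record length. Put
\[
S_R(\nu)=S\big(\max(|\nu|,1/R)\big),
\]
and let $\omega$ have spectrum $S_T$. Section \ref{cutoff} shows that the main theorem is unchanged if the slower fluctuations are restored.

A test, which may be randomized and may depend on $S,T,W,\rho$, decides between \eqref{obs} and pure noise $dy=dw$. Its \emph{error} is its false alarm probability plus the supremum over $\phi_0$ and $p$ of its miss probability. The \emph{optimal noise floor} $\rho_*$ is the infimum of those $\rho$ for which some test has error at most $1/2$.

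A dyadic number is one of $1,2,4,\dots$. The letters $C,c$ denote positive absolute constants that may change from line to line, and a subscript indicates dependence on a parameter. We write $\E_0$ and $\Var_0$ for moments under pure noise.

\subsection{Measuring the Wander}
For real $1\le\tau\le R$, define
\begin{equation}\label{Omega}
v(\ell)=\frac{S(1/\ell)}{\ell},\qquad
\Omega_R(\tau)^2=\sum_{\text{dyadic }\ell\le R}v(\ell)\min(1,\tau/\ell)^2,\qquad
\Omega_R=\Omega_R(R).
\end{equation}
Up to constants, $v(\ell)$ is the variance of the frequency noise in the octave at time scale $\ell$. The quantities that govern the floor are
\begin{equation}\label{G}
g(R)=\sum_{\text{dyadic }\tau\le R}\frac{\tau}{\Omega_R(\tau)},\qquad
G(M)=\max_{\text{dyadic }R\le M}g(R).
\end{equation}

We record some elementary facts. The function $\Omega_R(\tau)$ is at least $1$ and is nondecreasing in both arguments, while $\Omega_R(\tau)/\tau$ is nonincreasing in $\tau$. It follows that for real $R\ge1$,
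\begin{equation}\label{Gfacts}
\sum_{\tau=1}^{\lfloor R\rfloor}\frac1{\Omega_R(\tau)}\le G(R),\qquad
\frac R{\Omega_R}\le2G(R),\qquad 1\le G(R)\le G(2R)\le3G(R).
\end{equation}
For the last inequality, note that $g(2R)\le g(R)+2R/\Omega_R\le3g(R)$ when $R$ is dyadic. Splitting integrals into octaves and using \eqref{adm} gives
\begin{equation}\label{low}
\int_{|\nu|\le1}S_R(\nu)\min(1,|\nu|\tau)^2d\nu\le C\,\Omega_R(\tau)^2,\qquad
\int_{|\nu|\le1}S_R(\nu)\,d\nu\le C\,\Omega_R^2.
\end{equation}
Finally, $S\le1$ for $|\nu|>1$. By Plancherel's theorem, the contribution of these frequencies to a phase increment over a time $h$ has variance
\begin{equation}\label{high}
\frac1{2\pi}\int_{|\nu|>1}S(\nu)\,|\hat{\mathbf 1}_{[0,h]}(\nu)|^2d\nu\le h.
\end{equation}

\subsection{Iterated Cross-Correlation Periodogram}\label{iccp}
Consider a block $[0,R]$ with $R=2^J$. Divide it into unit windows and compute
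\[
Y_m(f)=\int_m^{m+1}e^{-2\pi ift}\,dy(t),\qquad 0\le m<R,\quad f\in\mathbb Z.
\]
Let $F_j$ be the least power of two that is at least $\Omega_R(2^j)$, and put
\[
x_j=2^j/F_j,\qquad X=\sum_{j=0}^Jx_j.
\]
Both $F_j$ and $x_j$ are nondecreasing, and $g(R)/2\le X\le g(R)$.

Fix an integer $D\ge2$ and keep only the cells $(m,f)$ with $-2DF_J\le f<2DF_J$. For each $j$, tile this region by \emph{$j$-boxes}, which are rectangles of $2^j$ windows by $F_j$ bins. The tilings are nested. We write $|B|$ for the number of cells in a box $B$. An array on small boxes is extended to larger boxes by summation.

Choose scales $0=s_0<s_1<\dots<s_r\le J$ and nonempty sets of integers $\mathcal A_k\subset(s_k,s_{k+1}]$, and let $X_k=\sum_{j\in\mathcal A_k}x_j$. For an array $\xi$ on $s_k$-boxes, define an array on $s_{k+1}$-boxes $Q$ by
\begin{equation}\label{Phi}
(\Phi_k\xi)(Q)=\frac1{X_k}\sum_{j\in\mathcal A_k}\frac1{F_j}
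\sum_{j\text{-boxes }B\subset Q}\ \ \sum_{\substack{s_k\text{-boxes }a,a'\subset B\\ a\ne a'}}\xi(a)\xi(a').
\end{equation}
As in the CCP, only distinct pieces of data are multiplied, so the noise contributes nothing to the mean. The \emph{iterated cross-correlation periodogram} is the statistic $\Xi$ given by
\begin{equation}\label{Xi}
\xi_0(a)=\frac1\rho\sum_{(m,f)\in a}\big(|Y_m(f)|^2-1\big),\qquad
\xi_{k+1}=\Phi_k\xi_k,\qquad \Xi=\frac1R\sum_a\xi_r(a).
\end{equation}
It is a polynomial of degree $2^{r+1}$ in the data. For $r=0$ it is Bartlett's estimate, centered, rescaled and summed over the band.

\section{Statistical Analysis of the Noise Floor}\label{analysis}
\subsection{The Main Result}
\begin{thm}\label{main}
For every $\delta\in(0,1/2)$ there is a constant $C_\delta$, depending only on $\delta$, with the following property. Let $S$ be admissible, $T\ge1$ and $W\ge0$. Put
\[
K=e+W/\Omega_T,\qquad M=T/\log K,
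\]
and suppose that $M\ge1$. Then, in the model \eqref{obs},
\begin{itemize}
\item[a.] if $\rho^2G(M)\ge C_\delta$, some test has error at most $\delta$;
\item[b.] if $\rho^2G(M)\le1/C_\delta$, every test has error at least $1-\delta$.
\end{itemize}
In particular, $c\,G(M)^{-1/2}\le\rho_*\le C\,G(M)^{-1/2}$.
\end{thm}

The formula can be read as follows. During a time $\tau$ the tone deposits energy $\rho\tau$ in a box of area about $\tau\,\Omega_R(\tau)$. The squared signal-to-noise ratio of the energy in that box is $\rho^2\tau/\Omega_R(\tau)$. The theorem says that these numbers may be added over all octaves of $\tau$, even if each one is small, and that nothing more can be gained. The maximum over $R$ appears because fluctuations slower than $R$ can be followed by a search over tracks. An unknown carrier has the same effect as shortening the record by the factor $\log K$.

\begin{corr}\label{criterion}
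Fix an admissible $S$, and let $T\to\infty$ with $\log K=o(T)$. Then $\rho_*\to0$ if and only if $\sup_Rg(R)=\infty$.
\end{corr}

\subsection{Analysis of the Detector}
We first study one block of length $R=2^J$. In the \emph{block model} with tolerance $\Lambda\ge1$, the phase has derivative $\Delta+\omega^R$. Here $\omega^R$ has spectrum $S_R$, and $\Delta$ is an unknown deterministic function with
\begin{equation}\label{tol}
|\Delta|\le\Lambda\Omega_R,\qquad|\Delta'|\le\Lambda\Omega_R/R\qquad\text{on }[0,R].
\end{equation}
The initial phase does not affect the law of $\Xi$. Let
\[
\mu(m,f)=\Big|\int_m^{m+1}e^{i\phi(t)-2\pi ift}\,dt\Big|^2,
\]
and set $\mu=0$ under pure noise. Parseval's identity gives $\sum_{f\in\mathbb Z}\mu(m,f)=1$ when the tone is present. Hence
\begin{equation}\label{column}
\mu(B)\le2^j\quad\text{for every $j$-box }B.
\end{equation}
Given the phase, the variables $|Y_m(f)|^2-1$ are independent, with mean $\rho\mu(m,f)$ and variance $1+2\rho\mu(m,f)$.

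Let $2\pi\bar f(t)$ be the sum of $\Delta(t)$ and the part of $\omega^R(t)$ with $|\nu|\le1$. Let $\mu'$ be the restriction of $\mu$ to those cells of the region for which $|f-\bar f(m)|<DF_0$.

\begin{lemma}\label{local}
In the block model,
\begin{itemize}
\item[(a)] $\PP(|\bar f(t)-\bar f(s)|>uF_j)\le2e^{-cu^2/\Lambda^2}$ whenever $|t-s|\le2^j\le R$ and $u>0$;
\item[(b)] $\PP\big(\sum_{m,f}\mu'(m,f)<R/2\big)\le C\Lambda^2/D$.
\end{itemize}
\end{lemma}

\begin{proof}
The increment in (a) is Gaussian. Its variance is at most $CF_j^2$ by \eqref{low}, and its mean has size at most $\Lambda2^j\Omega_R/R\le\Lambda F_j$. This proves (a). In the same way, $\E\bar f(m)^2\le C\Lambda^2F_J^2$.

For (b), fix $m$ and let $f_0$ be the integer nearest to $\bar f(m)$. Extend $e^{i\phi(t)-2\pi if_0t}$ periodically from $[m,m+1)$ and compare it with its translate by $h\in[0,1]$. Parseval's identity gives
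\[
\sum_f\mu(m,f)\,|e^{2\pi i(f-f_0)h}-1|^2\le4h+\int_m^{m+1-h}|\phi(t+h)-\phi(t)-2\pi f_0h|^2dt.
\]
By \eqref{high} and (a), the right side has expectation at most $Ch+C\Lambda^2F_0^2h^2$. Average over $0\le h\le2/(DF_0)$. If $|f-\bar f(m)|\ge DF_0$, then $|f-f_0|\ge DF_0/2$, and the average of $|e^{2\pi i(f-f_0)h}-1|^2$ is at least $1$. So these bins carry expected mass at most $C\Lambda^2/D$.

The other bins lie in the region unless $|\bar f(m)|>DF_J$, which has probability at most $C\Lambda^2/D^2$. Thus $\E(1-\sum_f\mu'(m,f))\le C\Lambda^2/D$. Sum over $m$ and apply Markov's inequality.
\end{proof}

Define $\mu_k=\Phi_{k-1}\cdots\Phi_0\mu$ and $\mu_k'=\Phi_{k-1}\cdots\Phi_0\mu'$, and let $p_k=R^{-1}\sum_a\mu_k'(a)$. For $j\in\mathcal A_k$, let $\beta_j$ be the fraction of windows $m$ with
\[
\big|\bar f(m)-\bar f\big(2^j\lfloor m/2^j\rfloor\big)\big|>2^kDF_j,
\]
and let $\bar\beta_k=X_k^{-1}\sum_{j\in\mathcal A_k}x_j\beta_j$. The next lemma describes one round of cross-correlation.

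\begin{lemma}\label{step}
Suppose that $\mathcal A_k\subset[s_k+L,\,s_{k+1}-L]$ for all $k$, where $L\ge1$. Conditionally on the frequency noise, the following hold. Parts (a) and (b) also hold under pure noise.
\begin{itemize}
\item[(a)] For each $k$ the variables $\xi_k(a)$ are independent with means $\mu_k(a)$. Moreover $0\le\mu_k'(a)\le\mu_k(a)\le\mu(a)$ and $\mu_k'(a)\le\mu'(a)$.
\item[(b)] If $\Var\,\xi_k(a)\le\sigma^2|a|$ for all $a$, then
\[
\Var\,\xi_{k+1}(Q)\le\Big(\frac{8\sigma^4}{X_k}+\frac{48\,\sigma^2x_J^2}{X_k^2}\,2^{-L}\Big)|Q|.
\]
\item[(c)] $\displaystyle p_{k+1}\ge\frac{(p_k-\bar\beta_k)_+^2}{6\cdot2^kD}-2^{-L}$.
\end{itemize}
\end{lemma}

\begin{proof}
Distinct boxes use disjoint sets of cells, which gives independence. Since $a\ne a'$ in \eqref{Phi}, expectation commutes with $\Phi_k$. The coefficients of $\Phi_k$ are nonnegative, so $0\le\mu_k'\le\mu_k$. If $\mu_k\le\mu$, then \eqref{column} gives
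\[
\mu_{k+1}(Q)\le\frac1{X_k}\sum_{j\in\mathcal A_k}\frac1{F_j}\sum_{B\subset Q}2^j\mu(B)=\mu(Q).
\]
The same induction applies to $\mu'$. This proves (a).

For (b), write $\xi_{k+1}(Q)=\sum_{a\ne a'}H(a,a')\xi_k(a)\xi_k(a')$, where
\[
H(a,a')=X_k^{-1}\sum_{j\in\mathcal A_k}F_j^{-1}\mathbf 1\{a,a'\text{ lie in the same $j$-box}\}.
\]
Expanding around the means and using independence,
\[
\Var\,\xi_{k+1}(Q)\le2\sigma^4\sum_{a,a'\subset Q}H(a,a')^2|a||a'|
+4\sigma^2\sum_{a\subset Q}|a|\Big(\sum_{a'}H(a,a')\mu_k(a')\Big)^2.
\]
The first sum is at most
\[
\frac2{X_k^2}\sum_{j\le j'}\frac{|Q|\,2^jF_j}{F_jF_{j'}}\le\frac{4|Q|}{X_k^2}\sum_{j'}x_{j'}=\frac{4|Q|}{X_k},
\]
with $j,j'$ ranging over $\mathcal A_k$. For the second sum put $s=s_{k+1}$. By (a) and \eqref{column}, $\sum_{B\subset Q}\mu_k(B)^2\le2^{j+s}$, where the sum is over $j$-boxes. Minkowski's inequality in $j$ therefore bounds the second sum by
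\[
\frac1{X_k^2}\Big(\sum_{j\in\mathcal A_k}\frac{(2^jF_j\,2^{j+s})^{1/2}}{F_j}\Big)^2
=\frac{2^s}{X_k^2}\Big(\sum_{j\in\mathcal A_k}(2^jx_j)^{1/2}\Big)^2
\le\frac{12\,x_J\,4^s\,2^{-L}}{X_k^2}.
\]
Since $4^s=x_s|Q|\le x_J|Q|$, part (b) follows.

For (c), fix $j\in\mathcal A_k$. Call a $j$-box with first window $m_0$ central if it contains a bin within $(2^k+1)DF_j$ of $\bar f(m_0)$. There are at most $6\cdot2^kD\cdot R/2^j$ central boxes. The other boxes have total $\mu'$-mass at most $\beta_jR$, so by (a) they have total $\mu_k'$-mass at most $\beta_jR$. By the Cauchy--Schwarz inequality,
\[
\sum_{j\text{-boxes }B}\mu_k'(B)^2\ge\frac{2^jR\,(p_k-\beta_j)_+^2}{6\cdot2^kD}.
\]
The diagonal terms omitted from \eqref{Phi} add up to $\sum_a\mu_k'(a)^2\le2^{s_k}R\le2^{j-L}R$. Hence
\[
p_{k+1}\ge\sum_{j\in\mathcal A_k}\frac{x_j}{X_k}\Big(\frac{(p_k-\beta_j)_+^2}{6\cdot2^kD}-2^{-L}\Big),
\]
and Jensen's inequality completes the proof.
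\end{proof}

Each round squares both the signal and the noise variance, and round $k$ loses a factor of order $2^k$. Since $\sum_kk2^{-k}<\infty$, all the rounds together cost only a constant factor in $\rho$. The next lemma makes this precise.

\begin{lemma}\label{block}
For all $\gamma\in(0,1)$ and $\Lambda\ge1$ there is $Z=Z(\gamma,\Lambda)$ with the following property. If $R$ is dyadic and $\rho^2g(R)\ge Z$, then a threshold test based on a statistic \eqref{Xi} has false alarm and miss probabilities at most $\gamma$ in the block model, for every $\Delta$ satisfying \eqref{tol}. The statistic has degree at most $\max(2,4\log_2(1+\log_2R))$.
\end{lemma}

\begin{proof}
By Lemma \ref{local}(a), $\E\bar\beta_k\le2\exp(-c4^kD^2/\Lambda^2)$ for any choice of scales. Put $\eta=1/(192D)$. By Markov's inequality and Lemma \ref{local}(b), we can fix $D=D(\gamma,\Lambda)$ so large that the event
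\[
\mathcal E=\{p_0\ge1/2\}\cap\{\bar\beta_k\le\eta^{2^k}\text{ for all }k<r\}
\]
has probability at least $1-\gamma/2$. Put $\epsilon=\gamma\eta^2/(16D)$ and $N=X/x_J$, so that $1\le N\le J+1$. We distinguish two cases by means of a constant $N_0=N_0(\gamma,\Lambda)\ge2$ chosen below.

Suppose first that $N\le N_0$, and take $r=0$. On $\mathcal E$ the conditional mean of $\Xi$ is at least $1/2$, and under pure noise its mean is zero. In both cases its conditional variance is at most
\[
\frac{4DRF_J+2\rho R}{\rho^2R^2}=\frac{4D}{\rho^2x_J}+\frac2{\rho R}.
\]
Since $\rho^2R^2\ge\rho^2x_J\ge Z/(2N_0)$, Chebyshev's inequality with threshold $1/4$ settles this case for large $Z$.

Now suppose that $N>N_0$. Let $L=\lceil\sqrt N\rceil$, and define $r$ by $2^{r-1}<\log_2N\le2^r$. The degree $2^{r+1}$ then obeys the stated bound. Because $\epsilon^{2^r}\ge N^{-2\log_2(1/\epsilon)}$, we can choose $N_0$ so that $N>N_0$ implies
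\begin{equation}\label{N0}
r(2L+1)<N/2,\qquad N\ge384/\epsilon,\qquad3072\cdot4^r\,2^{-L}\le\epsilon^{2^r}.
\end{equation}

Given $s_k$, let $\mathcal A_k$ be the shortest run of consecutive integers that starts at $s_k+L$ and has $X_k\ge2^{-k-2}X$. Set $s_{k+1}=\max\mathcal A_k+L$. To see that the scales fit, extend $x_j$ by the value $x_J$ for $j>J$. Then
\[
\sum_{j\le s_r}x_j\le X/2+r(2L+1)x_J<X,
\]
so $s_r<J$.

We claim that on $\mathcal E$,
\begin{equation}\label{meanrec}
p_k\ge\pi_k:=96D\,2^k\eta^{2^k}\qquad(0\le k\le r).
\end{equation}
Indeed $\pi_0=1/2$. If the claim holds for some $k<r$, then $\bar\beta_k\le\pi_k/2$, and Lemma \ref{step}(c) and \eqref{N0} give
\[
p_{k+1}\ge\frac{\pi_k^2}{24\cdot2^kD}-2^{-L}=2\pi_{k+1}-2^{-L}\ge\pi_{k+1}.
\]

Next take $Z\ge768/\epsilon$. We claim that, for every phase and also under pure noise,
\begin{equation}\label{varrec}
\Var\,\xi_k(a)\le z_kX|a|,\qquad z_k:=2^{-k-7}\epsilon^{2^k}\qquad(0\le k\le r).
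\end{equation}
Let $\rho_1^2=384/(\epsilon X)$, so that $\rho\ge\rho_1$. Since $X\ge Nx_0=N/F_0$, \eqref{N0} gives $\rho_1^2\le F_0$, and so $\rho_1\le F_0$. Therefore
\[
\Var\,\xi_0(a)\le F_0/\rho^2+2/\rho\le3F_0/\rho_1^2=z_0X|a|.
\]
If \eqref{varrec} holds for some $k<r$, then Lemma \ref{step}(b) and \eqref{N0} give
\[
\frac{\Var\,\xi_{k+1}(Q)}{X|Q|}\le2^{k+5}z_k^2+768\cdot4^k\,2^{-L}z_k\le\frac{z_{k+1}}2+\frac{z_{k+1}}2.
\]

The region has $4DRF_J=4DR^2/x_J$ cells, and $N\le2^{2^r}$. So the conditional variance of $\Xi$ is at most $4DNz_r\le D(2\epsilon)^{2^r}$. Its conditional mean is at least $p_r\ge\eta^{2^r}$ on $\mathcal E$, and is zero under pure noise. With threshold $\eta^{2^r}/2$, Chebyshev's inequality bounds both the false alarm probability and the conditional miss probability on $\mathcal E$ by $4D(2\epsilon/\eta^2)^{2^r}\le\gamma/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}a]
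Choose a dyadic $R\le M$ with $g(R)=G(M)$, and use $n=\lfloor T/R\rfloor$ consecutive blocks of length $R$. Note that $\log K\le T/R\le2n$. Write $\omega=\omega^R+\omega^{\rm slow}$, where the summands are independent with spectra $S_R$ and $S_T-S_R$. Put $b=p+\omega^{\rm slow}$. The second spectrum vanishes for $|\nu|>1/R$, so \eqref{adm} gives
\begin{equation}\label{slow}
\E\,b''(t)^2\le\frac1{2\pi}\int_{|\nu|\le1/R}\nu^4S(\nu)\,d\nu\le\frac{v(R)}{R^4}\le\frac{\Omega_R^2}{R^4}.
\end{equation}

A \emph{track} is a vector $\lambda\in\mathbb Z^{n+1}$. We identify it with the piecewise linear function $b_\lambda$ that takes the value $\Omega_R\lambda_i$ at time $iR$. The true track is obtained by rounding $b(iR)/\Omega_R$ to the nearest integer. By \eqref{slow} it satisfies $\E|\lambda_{i+1}-2\lambda_i+\lambda_{i-1}|\le3$. Since $v(2\ell)\le8v(\ell)$, we have $\Omega_T\le Cn^{3/2}\Omega_R$. Together with \eqref{low} and $W\le K\Omega_T$, this gives $\E(|\lambda_0|+|\lambda_1|)\le e^{C_1n}$ for an absolute $C_1$. So with probability at least $1-\delta/4$ the true track belongs to
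\[
\mathcal T=\Big\{\lambda:\ |\lambda_0|+|\lambda_1|\le8e^{C_1n}/\delta,\ \ \sum_{i=1}^{n-1}|\lambda_{i+1}-2\lambda_i+\lambda_{i-1}|\le24n/\delta\Big\}.
\]
There are at most $e^{24n/\delta}(\sum_{l\in\mathbb Z}e^{-|l|})^n$ possible sequences of second differences. Hence $|\mathcal T|\le A_\delta^n$ for some constant $A_\delta$.

For each $\lambda\in\mathcal T$, multiply $dy(t)$ by $\exp(-i\int_0^tb_\lambda)$ and apply the test of Lemma \ref{block} to each block. We use $\Lambda=1+16/\delta$ and a value $\gamma\le\delta/16$. Declare a tone if some track raises at least $n/2$ alarms.

Under pure noise the demodulated blocks are independent white noises. The false alarm probability is thus at most $(2A_\delta\sqrt\gamma)^n$, which is at most $\delta/2$ for a suitable $\gamma=\gamma(\delta)$.

Now let the tone be present, and consider the true track. On one block let $U=\int|b''|$, so that $\E U\le\Omega_R/R$. The residual $\Delta=b-b_\lambda$ satisfies $|\Delta|\le\Omega_R/2+RU$ and $|\Delta'|\le\Omega_R/R+U$ on that block. Hence \eqref{tol} fails with probability at most $\delta/16$. When it holds, Lemma \ref{block} applies conditionally on $b$. The expected fraction of blocks without an alarm is therefore at most $\delta/8$, and this fraction exceeds $1/2$ with probability at most $\delta/4$. The total miss probability is at most $\delta/2$.
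\end{proof}

\subsection{Analysis of Arbitrary Tests}
Let $\tilde S=\min(S,\nu^{-4})$. This spectrum is admissible and equals $S$ on $(0,1]$. For $y$ in the real Sobolev space $H^2(\mathbb R)$ and $R\ge1$, put
\[
\|y\|_R^2=\frac1{2\pi}\int\frac{|\hat y(\nu)|^2}{\tilde S_R(\nu)}\,d\nu.
\]
These norms are nonincreasing in $R$. Since $\nu^4\le1/\tilde S_R\le1+\nu^4$,
\begin{equation}\label{sob}
\|y''\|_{L^2}^2\le\|y\|_R^2\le\|y\|_{L^2}^2+\|y''\|_{L^2}^2.
\end{equation}
The following lemma is the two-scale nondeterminism estimate, in dual form. One observation of the frequency at distance $\tau$ does not reveal its local slope. So all scales up to the distance of the second nearest observation still contribute to the uncertainty.

\begin{lemma}\label{interp}
Let $1\le\tau\le R\le T$. Take finitely many intervals $[j,j+1]$, with distinct integers $j$ of the same parity, and mark one point in each. Let $t_*$ be a marked point and $\mathcal P$ a set of other marked points. Suppose that all points of $\mathcal P$ are at distance at least $\tau$ from $t_*$, and all but at most one are at distance at least $R$. Then there is $y\in H^2(\mathbb R)$, affine on each of the intervals, with
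\[
y(t_*)=1,\qquad y=0\text{ on }\mathcal P,\qquad\|y\|_T\le C/\Omega_R(\tau).
\]
\end{lemma}

\begin{proof}
We first ignore the requirement that $y$ be affine on the intervals. By monotonicity we may increase $\tau$ to $\min(R,\mathrm{dist}(t_*,\mathcal P))$. Fix a smooth $\zeta$ supported in $(-1,1)$ with $\zeta(0)=1$, and let $\zeta_\ell(t)=\zeta((t-t_*)/\ell)$. By \eqref{adm},
\[
\tilde S_\ell(\nu)/\tilde S_\ell(\nu+u)\le(1+\ell|u|)^4.
\]
Writing multiplication by $\zeta_\ell$ as a convolution and using Minkowski's inequality, we obtain
\begin{equation}\label{cut}
\|\zeta_\ell y\|_\ell\le\|y\|_\ell\cdot\frac1{2\pi}\int|\hat\zeta(u)|(1+|u|)^2du=C\|y\|_\ell.
\end{equation}
Split $\Omega_R(\tau)^2=\Sigma_1+\Sigma_2$ into the terms with $\ell\le\tau$ and those with $\tau<\ell\le R$.

If $\Sigma_1\ge\Sigma_2$, let
\[
y_1(t)=\frac1{2\pi}\int\tilde S_\tau(\nu)\cos(\nu(t-t_*))\,d\nu.
\]
Then $y_1(t_*)=\|y_1\|_\tau^2\ge c\Sigma_1$, because $\tilde S_\tau\ge S(1/\ell)$ on $[1/(2\ell),1/\ell]$ for dyadic $\ell\le\tau$. By \eqref{cut}, the function $y=\zeta_\tau y_1/y_1(t_*)$ has the required values and norm.

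If $\Sigma_2>\Sigma_1$, then $\tau<R$. One point $t'\in\mathcal P$ is at distance exactly $\tau$ from $t_*$, and the others are at distance at least $R$. Let
\[
y_2(t)=\frac1{2\pi}\int_{|\nu|\le1/\tau}\tilde S_R(\nu)\,\nu\sin(\nu(t-t'))\,d\nu.
\]
Then $y_2(t')=0$ and
\[
\|y_2\|_R^2=\frac1{2\pi}\int_{|\nu|\le1/\tau}\nu^2\tilde S_R(\nu)\,d\nu\ge\frac{c\Sigma_2}{\tau^2},\qquad
|y_2(t_*)|\ge\frac\tau2\|y_2\|_R^2,
\]
where we used $\sin x\ge x/2$ on $[0,1]$. So $y=\zeta_Ry_2/y_2(t_*)$ has the required values and norm.

It remains to make $y$ affine on the intervals. For each interval let $r_j$ be $y$ minus its tangent line at the marked point. Let $\theta_j$ be translates of a fixed smooth function, equal to $1$ on $[j,j+1]$ and supported in $(j-\frac12,j+\frac32)$. These supports are disjoint. The function $y-\sum_j\theta_jr_j$ is affine on each interval and agrees with $y$ at every marked point. Taylor's formula gives $\|\sum_j\theta_jr_j\|_{H^2}\le C\|y''\|_{L^2}$. By \eqref{sob}, the norm $\|\cdot\|_T$ grows by at most a constant factor.
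\end{proof}

\begin{lemma}\label{moments}
In \eqref{obs}, let $\phi_0$ be uniform on $[0,2\pi)$ and let $p$ be a constant drawn from $N(0,V^2)$, where $V\ge0$, independently of each other and of $\omega$. Let $\psi$ be the difference of two independent copies of $\phi$. Then for $1\le R\le T$ and $k\ge1$,
\[
\frac1{(k!)^2}\,\E\Big|\int_0^Te^{i\psi(t)}dt\Big|^{2k}\le C^k\,\frac{T\,e^{T/R}}{V+\Omega_T}\,G(R)^{k-1}.
\]
\end{lemma}

\begin{proof}
Let $I_j=[j,j+1]\cap[0,T]$ for integers $0\le j<T$. At the cost of a factor $C^k$, it suffices to bound the moments of $\mathcal I=\sum_j\int_{I_j}e^{i\psi}$ with $j$ restricted to one parity. We make that restriction throughout.

\emph{Step 1: separating the phases of the windows.}
Write $\mathcal V(\chi)=\frac1{2\pi}\int S_T|\hat\chi|^2$, so that
\[
\Var\int\chi\,d\psi=2\mathcal V(\chi)+2V^2\Big(\int\chi\Big)^2.
\]
Since $S_T\ge\tilde S_T$, the Cauchy--Schwarz inequality gives
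\begin{equation}\label{dual}
\Big(\int\chi y\Big)^2\le\mathcal V(\chi)\,\|y\|_T^2.
\end{equation}
Let $b_j$ be translates of a smooth function of integral one, with $b_j$ supported in $(j-1,j)$. By \eqref{sob}, $\|\sum_ju_jb_j\|_T^2\le C\sum_ju_j^2$. Taking $u_j=\int\chi b_j$ in \eqref{dual} shows that $\kappa^2\sum_j(\int\chi b_j)^2\le\mathcal V(\chi)$ for an absolute $\kappa>0$. We may therefore realize $\psi$, modulo $2\pi$, as a sum of independent terms
\[
\psi(t)=U+\kappa\sum_jN_j\int_0^tb_j+\psi_1(t).
\]
Here $U$ is uniform, the $N_j$ are standard normal, and $\psi_1$ is a centered Gaussian process with
\begin{equation}\label{psi1}
\Var\int\chi\,d\psi_1\ge\mathcal V(\chi)+V^2\Big(\int\chi\Big)^2.
\end{equation}

The first two terms are constant on each $I_j$. So $\mathcal I=\sum_ja_je^{i\Theta_j}$, where $a_j=\int_{I_j}e^{i\psi_1}$ and $\Theta$ is a random walk with uniform start and $N(0,\kappa^2)$ steps. Condition on $\psi_1$ and reveal the $\Theta_j$ in order. This expresses $\mathcal I$ as a sum of martingale differences, the $j$-th of which is bounded by $2\sum_{l\ge j}e^{-\kappa^2(l-j)/4}|a_l|$. By Young's inequality the squares of these bounds add up to at most $C\sum_j|a_j|^2$. The Azuma--Hoeffding inequality and $|a_j|\le1$ now give
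\begin{equation}\label{azuma}
\E|\mathcal I|^{2k}\le(Ck)^k\,\E\Big(\sum_j|a_j|^2\Big)^k
\le(Ck^2)^k\sum_{m=1}^k\ \sum_{j_1<\dots<j_m}\E\prod_{l=1}^m|a_{j_l}|^2.
\end{equation}

\emph{Step 2: one set of windows.}
Fix $j_1<\dots<j_m$, and for $2\le l\le m$ call the positive integer $\tau_l=(j_l-j_{l-1})/2$ the $l$-th gap. Rank the gaps by size, breaking ties by index. For each gap other than the largest, consider the nearest higher-ranked gap on each side where one exists. The lower-ranked of these is its \emph{parent}. This defines the Cartesian tree of the gaps \cite{Vuillemin}, a binary tree with at most $4^m$ possible shapes. Let $R_l$ be the size of the parent of gap $l$, and let $R_l=T$ for the largest gap. We claim that
\begin{equation}\label{product}
\E\prod_{l=1}^m|a_{j_l}|^2\le\frac{C^m}{V+\Omega_T}\prod_{l=2}^m\frac1{\Omega_{R_l}(\tau_l)}.
\end{equation}

Write $|a_{j_l}|^2$ as a double integral over the pairs $t_l\pm u_l/2$ in $I_{j_l}$. The left side of \eqref{product} becomes
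\begin{equation}\label{gas}
\iint\exp\Big(-\frac12\Var\int\chi_{t,u}\,d\psi_1\Big)\,du\,dt,\qquad
\chi_{t,u}=\sum_l\mathrm{sgn}(u_l)\,\mathbf 1_{[t_l-|u_l|/2,\ t_l+|u_l|/2]}.
\end{equation}
Fix the midpoints $t_l$, and note that $t_l-t_{l-1}\ge\tau_l$. List $t_1$ first, and then list the points $t_l$ in decreasing rank of $\tau_l$. Consider the points listed before a given $t_l$. Those to its right lie beyond a higher-ranked gap, and are at distance at least $R_l$. The nearest one to its left is at distance at least $\tau_l$. Any others to its left also lie beyond a higher-ranked gap, and are at distance at least $R_l$. Lemma \ref{interp} therefore gives functions $y_2,\dots,y_m$, affine on all the chosen windows, such that $y_l(t_l)=1$, $y_l$ vanishes at all points listed earlier, and $\|y_l\|_T\le C/\Omega_{R_l}(\tau_l)$.

If $V>0$, extend the norm to functions $y+d$, with $d$ constant, by $\|y+d\|_T^2=\|y\|_T^2+d^2/V^2$. By \eqref{dual} and \eqref{psi1}, every such function satisfies
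\begin{equation}\label{dual2}
\Big(\int\chi y\Big)^2\le\|y\|_T^2\ \Var\int\chi\,d\psi_1.
\end{equation}
Let $y_1\equiv1$ if $V\ge\Omega_T$. Otherwise take $y_1$ from Lemma \ref{interp} with $t_*=t_1$, $\mathcal P=\emptyset$ and $\tau=R=T$. In both cases $y_1(t_1)=1$ and $\|y_1\|_T\le C/(V+\Omega_T)$.

The matrix $A=(y_i(t_l))_{i,l}$ is triangular in the listed order, with unit diagonal. Since the $y_i$ are affine on the windows, $\int\chi_{t,u}y_i=(Au)_i$. Let $\Gamma$ be the Gram matrix of the $y_i$. Optimizing \eqref{dual2} over their span gives
\[
\Var\int\chi_{t,u}\,d\psi_1\ge(Au)^{\mathsf T}\Gamma^{-1}(Au).
\]
Insert this in \eqref{gas} and extend the $u$-integral to $\mathbb R^m$. By Hadamard's inequality, that integral is at most
\[
(2\pi)^{m/2}(\det\Gamma)^{1/2}\le(2\pi)^{m/2}\prod_i\|y_i\|_T.
\]
The midpoints range over a set of volume at most one, so \eqref{product} follows.

\emph{Step 3: summing over the windows.}
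There are at most $2T$ choices of $j_1$. Fix the shape of the tree and the set of \emph{long} gaps, namely those with $\tau_l>R$. There are at most $8^m$ such choices, and every descendant of a short gap is short. Sum over the short gaps one at a time, children before parents. By \eqref{Gfacts}, each summation contributes at most
\[
\sum_{\tau\le\min(R_l,R)}\frac1{\Omega_{\min(R_l,R)}(\tau)}\le G(R),
\]
whatever the size of the parent.

Each long gap has $1/\Omega_{R_l}(\tau_l)\le1/\Omega_R\le2G(R)/R$. If there are $n$ long gaps, their sizes add up to at most $T$ and can be chosen in at most $T^n/n!$ ways. Together they contribute at most $(2G(R))^ne^{T/R}$. Hence
\[
\sum_{j_1<\dots<j_m}\E\prod_l|a_{j_l}|^2\le C^m\frac{Te^{T/R}}{V+\Omega_T}G(R)^{m-1}.
\]
Substitute this in \eqref{azuma}, and use $G(R)\ge1$ and $k^k\le e^kk!$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}b]
Use the prior of Lemma \ref{moments} with $V=\delta W/2$. It violates $|p|\le W$ with probability at most $\delta^2/4$. The likelihood ratio against pure noise is
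\[
\mathcal L=\E_\phi\exp\Big(2\sqrt\rho\,\re\int_0^Te^{-i\phi}dy-\rho T\Big).
\]
Since $\psi(0)$ is uniform modulo $2\pi$,
\begin{equation}\label{second}
\E_0\mathcal L^2=\E\exp\Big(2\rho\,\re\int_0^Te^{i\psi}\Big)
=\sum_{k\ge0}\frac{\rho^{2k}}{(k!)^2}\,\E\Big|\int_0^Te^{i\psi}\Big|^{2k}.
\end{equation}
Take $R=\min(T,2M)$, so that $T/R=\max(1,\frac12\log K)$. By \eqref{Gfacts} we have $T/\Omega_T\le T/\Omega_R\le2(T/R)G(R)$ and $G(R)\le3G(M)$. Also $V+\Omega_T\ge c\delta K\Omega_T$ and $(T/R)e^{T/R}\le CK$. Lemma \ref{moments} now gives
\[
\E_0\mathcal L^2-1\le\frac C\delta\sum_{k\ge1}\big(C\rho^2G(M)\big)^k.
\]
This is at most $\delta^2$ if $C_\delta$ is large enough. The total variation distance between the mixture and pure noise is then at most $\delta/2$. Every test therefore has error at least $1-\delta/2-\delta^2/4\ge1-\delta$.
\end{proof}

\subsection{Relaxation of the Low-Frequency Cutoff}\label{cutoff}
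The fluctuations removed in Section \ref{model} can be restored, up to an affine function. Add to $\omega$ an independent Gaussian process $\omega^\flat$ that vanishes at time $0$ together with its derivative, and whose second derivative has spectrum $\nu^4(S-S_T)$. The second derivative of $\omega+\omega^\flat$ then has the full spectrum $\nu^4S$.

Theorem \ref{main} holds for this model as well. Part b carries over because an observer of \eqref{obs} can simulate $\omega^\flat$ and modulate the data by it. For part a, include $\omega^\flat$ in the function $b$. The bound \eqref{slow} still holds. Since $\omega^\flat(0)=0$ and $\E|\omega^\flat(R)|\le\Omega_R$, the rest of the proof is unchanged.

\section{Examples and Comparisons}\label{results}
\subsection{Power-Law Frequency Noise}
\begin{corr}\label{power}
Let $S(\nu)=\nu^{-\alpha}$ with $0\le\alpha\le4$, and let $M\ge2$. Up to constants depending only on $\alpha$, the optimal noise floor is as follows.
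\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Exponent & Standard example & $\rho_*$\\
\hline
$0\le\alpha<1$ & white & $M^{-1/2}$\\
$\alpha=1$ & flicker & $M^{-1/2}(\log M)^{1/4}$\\
$1<\alpha<3$ & random walk & $M^{-(3-\alpha)/4}$\\
$\alpha=3$ & flicker walk & $(\log M)^{-1/4}$\\
$3<\alpha\le4$ & random run & $1$\\
\hline
\end{tabular}
\end{center}
\end{corr}

\begin{proof}
Here $v(\ell)=\ell^{\alpha-1}$. In the first three cases $\Omega_R(\tau)^2$ is of order $1$, $\log(2\tau)$ and $\tau^{\alpha-1}$, respectively. The sum $g(R)$ is then comparable to its last term, so $G(M)\asymp M/\Omega_M$.

For $\alpha=3$ and $R=2^J$ we have $\Omega_R(2^j)^2\asymp4^j(J-j+1)$. Hence $g(R)\asymp\sum_{j=0}^J(J-j+1)^{-1/2}\asymp\sqrt{J+1}$.

For $\alpha>3$ we have $\Omega_R(\tau)^2\ge\tau^2R^{\alpha-3}$. Hence $g(R)\le(J+1)R^{-(\alpha-3)/2}$ is bounded. Now apply Theorem \ref{main}.
\end{proof}

The first row is the radiometer law \cite{Dicke}, and it is the rate found in \cite{Magsino}. At $\alpha=2$ the exponent agrees with the lattice threshold of \cite{ACHZ}.

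The formula also resolves the boundary more finely. For $0\le\theta\le1$, the spectrum $S(\nu)=\nu^{-3}(1+\log_+(1/\nu))^\theta$ is admissible. It has $\Omega_R(2^j)^2\asymp4^j(J-j+1)(J+1)^\theta$, and so
\[
\rho_*\asymp(\log M)^{-(1-\theta)/4}.
\]
One extra logarithm in the spectrum is therefore enough to stop the decay.

\subsection{Comparison to the Cross-Correlation Periodogram}
Let $W=0$, so that $M=T$. With windows of length $h$, the CCP at the carrier is
\[
P^{(CCP)}=\frac1n\sum_{m=0}^{n-1}\re\big(Y_mY_{m+1}^*\big),\qquad
Y_m=\frac1{\sqrt h}\int_{mh}^{(m+1)h}dy,\qquad n=\lfloor T/h\rfloor-1.
\]
We have dropped the single wrap-around term used in \cite{Magsino}.

A \emph{polynomial statistic} of degree at most $d$ is an element of the sum of the Wiener chaoses of the data of order at most $d$. The estimators of Bartlett and Welch, multitaper estimators and the CCP all have degree two. The \emph{deflection} of a nonconstant statistic $P$ is $|\E P-\E_0P|/(\Var_0P)^{1/2}$, where $\E$ refers to \eqref{obs} with a uniform initial phase.

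\begin{thm}\label{poly}
Let $S$ be admissible, $T\ge1$, $W=0$ and $\delta\in(0,1/2)$.
\begin{itemize}
\item[a.] With $h=c_\delta/\Omega_T$, a threshold test based on $P^{(CCP)}$ has error at most $\delta$ whenever $\rho^2\ge C_\delta\Omega_T/T$.
\item[b.] Every polynomial statistic of degree at most $2q$ has squared deflection at most
\[
\frac T{\Omega_T}\sum_{k=1}^q(C\rho^2)^kG(T)^{k-1}.
\]
\end{itemize}
\end{thm}

\begin{proof}
Given the phase, the mean of $P^{(CCP)}$ is $\rho h$ times an average of $\cos(\phi(t)-\phi(s))$ over pairs with $|t-s|\le2h$. By \eqref{low} and \eqref{high}, these increments have second moment at most $C(h+h^2\Omega_T^2)\le Cc_\delta$. For small $c_\delta$, Markov's inequality shows that the conditional mean is at least $\rho h/2$ with probability at least $1-\delta/2$.

The conditional variance is at most $C(1+\rho h)/n$. Under pure noise the same variance bound holds and the mean is zero. With threshold $\rho h/4$, Chebyshev's inequality bounds the remaining error by
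\[
\frac C{\rho^2h^2n}+\frac C{\rho hn}.
\]
Since $(\rho hn)^2\ge\rho^2h^2n\ge c_\delta\rho^2T/(2\Omega_T)$, part a follows.

For part b, the Cauchy--Schwarz inequality bounds the deflection by the norm of the projection of $\mathcal L$ onto the chaoses of orders $1,\dots,2q$. The component of order $d$ has squared norm $\E(2\rho\,\re\int_0^Te^{i\psi})^d/d!$, by the chaos expansion of a Gaussian exponential (see \cite{KWB}). This vanishes for odd $d$. For $d=2k$ it is the $k$-th term of \eqref{second}. Apply Lemma \ref{moments} with $V=0$ and $R=T$.
\end{proof}

Taking $q=1$ shows that a quadratic statistic needs $\rho^2\ge c\,\Omega_T/T$ to reach deflection one. In this sense the tuned CCP is as good as any quadratic method, up to constants, for every admissible spectrum. For power laws with $\alpha<3$ we have $G(T)\asymp T/\Omega_T$, so the CCP has the optimal order among all tests. The critical exponent behaves differently.

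\begin{corr}\label{degree}
Let $S(\nu)=\nu^{-3}$, $W=0$, and let $T\ge4$ be dyadic. A polynomial statistic of degree at most $2q$ can have deflection at least one only if
\[
\rho\ge c\,(\log T)^{-\frac14+\frac1{4q}}.
\]
In particular, for fixed $A$, reaching deflection one at $\rho=A(\log T)^{-1/4}$ requires degree at least $c_A\log\log T$. Conversely, if $\rho\ge C_\delta(\log T)^{-1/4}$, then thresholding a single polynomial statistic of degree at most $C\log\log T$ gives error at most $\delta$.
\end{corr}

\begin{proof}
Here $T/\Omega_T\le1$ and $g(T)\asymp G(T)\asymp\sqrt{\log T}$. If $C\rho^2\le\frac13G(T)^{-1+1/q}$, the $k$-th term in Theorem \ref{poly}b is at most $3^{-k}$, so the deflection is less than one. This proves the first two claims. The last one is Lemma \ref{block} with $R=T$, $\Delta=0$ and $\gamma=\delta/2$.
\end{proof}

\section{Discussion and Future Work}\label{discussion}
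For a tone in white Gaussian noise with admissible Gaussian frequency noise, Theorem \ref{main} reduces the optimal noise floor to a finite sum computed from the spectrum. The decay that \cite{Magsino} established for aligned windows survives all power laws with $\alpha\le3$, at a rate that slows as $\alpha$ grows. With a known carrier, one round of cross-correlation is enough below the critical exponent. At the critical exponent the number of rounds must grow with the record. For $3<\alpha\le4$ no method has a decaying floor.

Our constants are not sharp, and the iterated statistic was designed for the proof rather than for short records. It would be useful to know the exact constant at $\alpha=3$ and the exact height of the wall for $\alpha>3$. The detector also uses $S$ to choose its boxes, and we have not studied adaptation to an unknown spectrum.

The model assumes that the receiver band contains the whole excursion of the frequency. For sampled data, aliasing changes the problem once the wander exceeds the Nyquist band. Other cases not treated here are spectra with exponents outside $[0,4]$, fluctuating amplitudes, non-Gaussian additive noise, and periodic waveforms with many harmonics.

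\end{document}
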